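# Models with Explainable Bottlenecks Are Shallow Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A representation is explainable, in the sense of Wolf, Galanti and Hazan, if it determines the explanation of the model's output. We ask which models have a small representation that is explainable with respect to their gradient. Suppose that the input features are independent, and that the gradient, or its discrete analogue, can be predicted with mean squared error $\eta$ from a state that carries $R$ bits about the input. We prove that the model is then within mean squared error $\eta/2+\epsilon$ of a decision tree of depth $O_\epsilon(R+1)$, whose nodes threshold additive scores. The bound depends neither on the input dimension nor on the architecture. For Gaussian inputs, the scores are linear, the constant $1/2$ and the linear dependence on $R$ are optimal, and a converse holds. The proof rests on a new decomposition theorem for tensors.

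## 1 Introduction

There are two common ways to make a prediction understandable. One is to use a transparent model, such as a decision tree. The other is to keep a black box and attach an explanation, such as a saliency map, to each output. The second way is attractive because it appears to place no restriction on the model.

An explanation should, however, reflect what the model has computed. Wolf, Galanti, and Hazan (2019) formalize this by calling a representation *explainable* if inputs with similar representations receive similar explanations. Their case study is the gradient of the predicted score. It links the gradient to a hidden layer only in a second-order sense, where the Jacobian of the layer is supplied along with its activations. This leaves open when the activations of a narrow layer account for the gradient by themselves.

For example, the score $\langle x',x''\rangle$ of an input $(x',x'')$ can be computed through a single hidden unit, yet its gradient contains the entire input. In contrast, consider the score $y^\top Xy$, whose input is a vector $y\in\mathbb R^m$ and a matrix $X$. Its gradients span about $m^2/2$ dimensions, but each is determined by $2m$ numbers. This score also has a short sequential evaluation: read $y$, and then read one linear function of $X$, chosen according to $y$.

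We show that such a sequential evaluation is always available. If $R$ bits of internal state determine the saliency map, then the model can be approximately evaluated by $O(R)$ adaptive threshold tests. The immediate bound is exponential, since $2^R$ different gradients may span $2^R$ dimensions. The result covers continuous and categorical features, as well as representations that explain only part of the saliency map. For Gaussian inputs, we extend it to local surrogates and prove a converse, so that, up to smoothing and a change in accuracy, having a small explainable representation and being a shallow tree are the same property.

## 2 Settings

We first describe the main objects informally.

**What is the model?** It is a real-valued score $F$, such as the logit of a classifier. Nothing is assumed about how it is computed.

**What is the explanation?** For continuous features, it is the gradient of $F$. For categorical features, it is the table of changes in $F$ caused by replacing one feature at a time. We call both the *saliency map*.

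**Small representation:** We measure a state by its mutual information with the input. A bounded layer of width $r$, read at a fixed precision, carries $O(r)$ bits. The maps from the input to the state, and from the state to the explanation, may be arbitrarily complicated.

**Transparent model:** This is a binary decision tree in which every node adds up a contribution from each feature and compares the sum with a threshold. The path of an input is an explanation that can be checked without access to $F$.

## 3 A Formal Model

The input $x=(x_1,\dots,x_n)$ has independent features. We consider three input models.

- **Gaussian.** $x$ is standard Gaussian, $F$ is locally Lipschitz, and $g=\nabla F$.
- **Continuous.** $x_l=t_l(z_l)$, where $z$ is standard Gaussian and each $t_l$ is continuously differentiable with $0<t_l'\le1$. Again, $F$ is locally Lipschitz and $g=\nabla F$. After rescaling, this includes every positive continuous density on a compact interval.
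- **Categorical.** Each $x_l$ takes finitely many values, each with probability at least $\alpha$. The component $g_l(x)$ is the function $s\mapsto F(x_1,\dots,x_{l-1},s,x_{l+1},\dots,x_n)$, minus its mean, viewed as an element of $L^2$ of the law of $x_l$. On the uniform Boolean cube, $g$ is the discrete gradient.

Unless stated otherwise, $F$ is scaled so that $\mathbb E|g(x)|^2\le1$. The Poincaré and Efron–Stein inequalities then give $\operatorname{Var}F\le1$. Formally, we measure information in nats.

**Definition 1 (Explainable Model).** $F$ is $(R,\eta)$-explainable if there is a random variable $Z$ such that
$$I(x;Z)\le R\qquad\text{and}\qquad\mathbb E\big|g(x)-\mathbb E[g(x)\mid Z]\big|^2\le\eta .$$

**Definition 2 (Additive Tree).** An additive tree is a finite binary decision tree with real values at its leaves and tests of the form $\sum_l\phi_l(x_l)\ge b$. It is *oblique* if all the $\phi_l$ are linear.

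**Terminology and notations.** A tensor $T$ with index set $A$ is an element of $\bigotimes_{i\in A}\mathbb R^{n_i}$. Its order is $|A|$ and its Euclidean norm is $\|T\|$. We write $T[y]$ for its contraction with vectors at specified indices. For $J\subset A$, let $T_{(J)}$ be the matrix whose rows correspond to $J$ and whose columns correspond to $A\setminus J$. Put
$$\|T\|_J=\|T_{(J)}\|_{\rm op},\qquad\|T\|_{i|j}=\max_{J:\ i\in J,\ j\notin J}\|T\|_J .$$
An orthogonal projection that acts only on indices in $J$, or only on indices outside $J$, does not increase $\|T\|_J$.

The *heavy projection* of $T$ at index $i$ and level $\tau$ is the projection $P_i$ onto the left singular vectors of $T_{(i)}$ with singular value greater than $\tau$. We write $Q_i=I-P_i$. Then $\operatorname{rank}P_i\le\|T\|^2/\tau^2$ and $\|Q_iT\|_i\le\tau$. We also use the norm
$$\Delta^{ij}_\tau(T)=\max\{\langle T,S\rangle:\ \|S\|\le1,\ \|S\|_{i|j}\le\tau\}.$$

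For a matrix, $\|M\|_4^4=\operatorname{tr}(MM^\top)^2\le\|M\|_{\rm op}^2\|M\|^2$. For a random variable, $\|\cdot\|_2$ is the $L^2$ norm. For $L\ge\sqrt3$, a random vector is *$L$-regular* if it has mean zero and identity covariance, and consists of independent subvectors, each of which is a standard Gaussian scalar or has norm at most $L$.

## 4 Linking Explanations and Decision Trees

The following theorem is our main result. Its proof expands $F$ into interactions between blocks of the input. The decomposition of Section 6 splits each interaction into a part that a tree can evaluate and a part that forces an error in any prediction of the saliency map.

**Theorem 1 (Explainable $\Rightarrow$ Shallow).** In each of the three input models, let $F$ be $(R,\eta)$-explainable and let $\epsilon\in(0,1)$. There is an additive tree $\mathcal T$ of depth at most $C(\epsilon)(R+1)$ such that
$$\mathbb E(F(x)-\mathcal T(x))^2\le\frac\eta2+\epsilon .$$
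Here $C(\epsilon)=(2/\epsilon)^{O(1/\epsilon^2)}$, with an additional factor $\alpha^{-O(1/\epsilon)}$ in the categorical model. In the Gaussian model, the tree is oblique.

*Proof.* Let $D=\lceil10/\epsilon\rceil$, $N=D^2$ and $a=\mathbb E[g\mid Z]$. Then $\mathbb E|a|^2\le1$ and $\mathbb E|g-a|^2\le\eta$.

*Step 1: blocks.* Lem. 5 in the Appendix provides independent blocks $u_1,\dots,u_N$ that determine $x$, together with $L$-regular vectors $X_i=X_i(u_i)$ and matrices $\Psi_i=\Psi_i(u_i)$ with $\|\Psi_i\|_{\rm op}\le L$. Whenever each $w_i$ is a square-integrable function of the blocks other than $u_i$, they satisfy
$$\mathbb E[F\langle w_i,X_i\rangle]=\mathbb E\langle g,\Psi_iw_i\rangle,\qquad\mathbb E\Big|\sum_i\Psi_iw_i\Big|^2\le\sum_i\mathbb E|w_i|^2.\tag{1}$$
Let $A$ range over the nonempty subsets of $[N]$ of size at most $D$, of which there are at most $N^D$. Put $T_A=\mathbb E[F\bigotimes_{i\in A}X_i]$. Then $T_A[X]$ is the orthogonal projection of $F$ onto the multilinear forms in $(X_i)_{i\in A}$, and $\sum_A\|T_A\|^2\le1$. The lemma also gives
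$$\Big\|F-\mathbb EF-\sum_AT_A[X]\Big\|_2^2\le2/D.\tag{2}$$
We take $Z$ to be conditionally independent of the blocks given $x$.

*Step 2: removing the part that cannot be explained.* Let $\tau=\beta^2/\sqrt{R+1}$, where $\beta\in(0,1)$ is chosen below. Apply Thm. 6 to every $T_A$, with this $\tau$ and $\theta=1/D$. We obtain $U_A$, $\rho_A$ and $S_A^{ij}$, with a common bound $B=D^{O(D)}$. Define
$$\rho^2=\sum_A\rho_A^2\le1,\qquad w_i=\frac12\sum_{A\ni i}\ \sum_{j\in A\setminus i}S_A^{ij}[X_{A\setminus i}].$$
Terms with different $A$ are orthogonal, so Thm. 6(b) gives $\sum_i\mathbb E|w_i|^2\le\rho^2/2$. By Thm. 6(a) and (1),
$$\rho^2\le\frac1D+\sum_i\mathbb E[F\langle w_i,X_i\rangle]\le\frac1D+\rho\sqrt{\eta/2}+\sum_i\mathbb E\langle a,\Psi_iw_i\rangle.\tag{3}$$

The last sum consists of at most $D^2N^D$ terms $\frac12\mathbb E\langle a,\Psi_iMX_j\rangle$, where $M=S_A^{ij}[X_{A\setminus\{i,j\}}]$. Let $\omega=\beta/\sqrt{R+1}$. By Lem. 4(ii), there is a function $W$ of $M$ such that
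$$\|W\|_{\rm op}\le\omega,\qquad(\mathbb E\|M-W\|^2)^{1/2}\le(2L^2)^{D/2}B\beta .$$
The vector $b=W^\top\Psi_i^\top a$ is a function of $Z$ and the blocks $u_{-j}$ other than $u_j$. Since the blocks are independent,
$$I(b;X_j)\le I(Z;u_j\mid u_{-j})\le I(Z;x)\le R .$$
Also, $\mathbb E|b|^2\le L^2\omega^2$. Apply Lem. 4(iii) to the contribution of $W$, and Cauchy–Schwarz to that of $M-W$. This gives
$$\mathbb E\langle a,\Psi_iMX_j\rangle\le\sqrt2L^2\beta+L(2L^2)^{D/2}B\beta .$$
Hence a choice $\beta=(DL)^{-O(D)}$ makes the last sum in (3) at most $1/D$. Since $\rho\sqrt{\eta/2}\le\rho^2/2+\eta/4$, we obtain $\rho^2\le\eta/2+4/D$. By (2), orthogonality and Thm. 6(a),
$$\Big\|F-\mathbb EF-\sum_AU_A[X]\Big\|_2^2\le\rho^2+2/D.\tag{4}$$

*Step 3: evaluating the rest.* Put
$$\kappa=\big(DN^D(4D)^D\big)^{-2},\qquad\tau'=\tau\Big(\frac{\kappa}{2D^2B}\Big)^2 .$$
Thm. 6(c) gives $\Delta^{ij}_{\tau'}(U_A)\le\kappa/(2D^2)$. Apply Lem. 3 to $U_A$, with parameters $\kappa/2$ and $\tau'$. It provides a randomized tree that evaluates $U_A[X]$ with $L^2$ error at most $1/(DN^D)$.

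Run these trees one after another, and add $\mathbb EF$ to the sum of their outputs. The total depth is $D^{O(D^2)}L^{O(D)}(R+1)$. By (4), the mean squared error is at most
$$\big(\sqrt{\rho^2+2/D}+1/D\big)^2\le\rho^2+5/D\le\eta/2+\epsilon .$$

Every test thresholds a linear function of some $X_i$. By Lem. 5, once randomness independent of $x$ is fixed, such a function is additive in $x$, and it is affine in the Gaussian model. Some choice of all the randomness does not increase the error. The values of $L$ in Lem. 5 give the stated $C(\epsilon)$. ∎

One implication concerns all representations of a model at once. If every tree of depth $C(\epsilon)(R+1)$ has error greater than $\delta$, then every state with information at most $R$ leaves a mean squared error of at least $2(\delta-\epsilon)$ in the saliency map.

### 4.1 A Specific Case Study

We now return to the definitions of Wolf, Galanti, and Hazan (2019). Consider a binary classifier $h=\operatorname{sign}F$ with class scores $\pm F$. The saliency map of the predicted class is $h(x)g(x)$. A representation $f$ is *$\gamma$-explainable* with respect to it if, for every $\delta>0$,
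$$|f(x)-f(x')|\le\delta\ \Longrightarrow\ |h(x)g(x)-h(x')g(x')|\le\gamma(\delta).$$
An explanation is *$\epsilon_0$-valid* if $h(x)$ can be recovered from it with error probability at most $\epsilon_0$.

**Theorem 2.** Let $f$ be a $\gamma$-explainable representation with values in $\mathbb R^r$ and $\mathbb E|f(x)|^2\le b^2$. For every $\delta>0$ and $\epsilon\in(0,1)$, there is an additive tree of depth $O\big(C(\epsilon)\,r\log(2+b/\delta)\big)$ with mean squared error at most $e=\gamma(\delta)^2/2+\epsilon$. For every $\mu>0$, the path of $x$ in this tree is an $\epsilon_0$-valid explanation, with $\epsilon_0=\mathbb P[|F|\le\mu]+e/\mu^2$.

*Proof.* Let $m\in\mathbb Z^r$ be a nearest integer point to $\sqrt r f(x)/\delta$, and let $Z=(m,h(x))$. Inputs with the same $Z$ have equal labels and representations at distance at most $\delta$. Their saliency maps therefore differ by at most $\gamma(\delta)$. We have $\mathbb E|m|^2/r\le(b/\delta+1/2)^2$. The maximum entropy bound for integer vectors (Cover and Thomas 2006) gives
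$$H(Z)\le\ln2+\frac r2\ln\Big(2\pi\mathrm e\Big(\frac{\mathbb E|m|^2}r+\frac1{12}\Big)\Big)=O(r\log(2+b/\delta)).$$
Apply Thm. 1. If $\operatorname{sign}\mathcal T\ne h$ and $|F|>\mu$, then $|F-\mathcal T|>\mu$. Markov's inequality gives the last claim. ∎

Thus, for a narrow layer, the Jacobian in the second-order notion of explainability can be dropped only if the model is close to a shallow tree.

### 4.2 Local Surrogates

Methods such as LIME (Ribeiro, Singh, and Guestrin 2016) return a simple model that imitates $F$ on perturbations of $x$. The next result covers such explanations for Gaussian inputs, with no smoothness assumption on $F$. For $\sigma\in(0,1)$ and an independent standard Gaussian $\xi$, write
$$x^\sigma=\sqrt{1-\sigma^2}\,x+\sigma\xi,\qquad F_\sigma(x)=\mathbb E_\xi F(x^\sigma).$$

**Theorem 3.** Let $x$ be standard Gaussian, and assume only that $\operatorname{Var}F\le1$. Let $I(x;Z)\le R$. Suppose that $Z$ specifies a surrogate $c_Z$ that is a function of at most $s\ge1$ linear features, and that $\mathbb E(F(x^\sigma)-c_Z(x^\sigma))^2\le\eta$. Then, for every $\epsilon\in(0,1)$, an oblique tree of depth $O_{\epsilon,\sigma}(R+s)$ approximates $F_\sigma$ with mean squared error at most $\eta/(2\sigma^2)+\epsilon$.

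*Proof.* Let $G=\sigma F_\sigma$, so that $\nabla G(x)=\sqrt{1-\sigma^2}\,\mathbb E_\xi[\xi F(x^\sigma)]$. Let $\Pi_Z$ project onto the features of $c_Z$. Then $\mathbb E_\xi[(I-\Pi_Z)\xi\,c_Z(x^\sigma)]=0$. Bessel's inequality gives $\mathbb E|\nabla G|^2\le1$ and $\mathbb E|(I-\Pi_Z)\nabla G|^2\le\eta$.

Put $\epsilon'=\epsilon\sigma^2/2$. Append to $Z$ the vector $\Pi_Z(\nabla G(x)+\sqrt{\epsilon'/s}\,\zeta)$, where $\zeta$ is a fresh standard Gaussian. A Gaussian channel carries at most half its total signal-to-noise ratio, so $G$ is $(R+s/(2\epsilon'),\eta+\epsilon')$-explainable. Apply Thm. 1 with $\epsilon'$ and divide the output by $\sigma$. ∎

## 5 Converse and Sharpness

In this section the input is Gaussian. We first show that a model that is close to a shallow tree becomes explainable after slight smoothing. The gradient of $F_\sigma$ is a form of SmoothGrad (Smilkov et al. 2017).

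**Theorem 4 (Shallow $\Rightarrow$ Explainable).** Suppose that an oblique tree $\mathcal T$ of depth $k\ge1$ satisfies $\mathbb E(F-\mathcal T)^2\le\epsilon$, where $\epsilon\in(0,1)$. Let $\sigma^2=\sqrt\epsilon$. Then $\mathbb E(F-F_\sigma)^2\le\sqrt\epsilon$, and $F_\sigma$ is $(4k/\sqrt\epsilon,\,3\sqrt\epsilon)$-explainable.

*Proof.* Smoothing multiplies the degree-$d$ Hermite component $F^{(d)}$ by $(1-\sigma^2)^{d/2}$. Therefore $\mathbb E(F-F_\sigma)^2\le\sigma^2\sum_dd\|F^{(d)}\|_2^2\le\sigma^2$.

Let $\ell$ be the leaf reached by $x^\sigma$, and let $\Pi_\ell$ project onto the span of the tests on its path. Fix $x$ and a unit vector $v$. Membership in a leaf is unaffected by moving in the kernel of its projection. Gaussian integration by parts, leaf by leaf, gives
$$\mathbb E_\xi\langle(I-\Pi_\ell)v,\nabla F(x^\sigma)\rangle=\sigma^{-1}\mathbb E_\xi\big[\langle(I-\Pi_\ell)v,\xi\rangle\,(F-\mathcal T)(x^\sigma)\big].$$
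For the same reason, $\mathbb E_\xi\langle(I-\Pi_\ell)v,\xi\rangle^2\le1$. Hence
$$\mathbb E_x\big|\mathbb E_\xi(I-\Pi_\ell)\nabla F(x^\sigma)\big|^2\le\epsilon/\sigma^2.$$

Let $b=\Pi_\ell(\nabla F(x^\sigma)+\zeta/\sqrt k)$, with $\zeta$ a fresh standard Gaussian. Then $\mathbb E|b|^2\le2$ and $I(x;\ell,b)\le k\ln2+k/2\le2k$. Let $Z$ consist of $m=\lceil1/\sqrt\epsilon\rceil$ copies of $(\ell,b)$ that are independent given $x$. Then $I(x;Z)\le2mk$.

Finally, $\nabla F_\sigma=\sqrt{1-\sigma^2}\,\mathbb E_\xi\nabla F(x^\sigma)$. The average of the copies of $b$, multiplied by $\sqrt{1-\sigma^2}$, predicts it with error at most $\epsilon/\sigma^2+2/m\le3\sqrt\epsilon$. ∎

The next result shows that the constant $1/2$ and the linear dependence on $R$ cannot be improved, and that $C(\epsilon)$ must be at least exponential in $1/\epsilon$.

**Theorem 5.**

1. Let $x=(x',x'')$ have two halves of equal length, and let $F=\langle x',x''\rangle/\sqrt n$. For every $\eta\in(0,1]$, this model is $(\frac n2\ln\frac1\eta,\eta)$-explainable. Every oblique tree of depth $k$ has error at least $1/2-k/n$.
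2. For all sufficiently small $\epsilon$ and arbitrarily large $R$, there is an $(R,0)$-explainable ReLU network with one hidden layer for which every oblique tree with error at most $\epsilon$ has depth at least $\mathrm e^{1/(5\epsilon)}R$.

*Proof.* We may assume that the depth is $k\le n$. By orthogonalizing the tests along each path, the output of the tree becomes a function of $y=(y_1,\dots,y_k)$, where $y_t=\langle v_t,x\rangle$, the $v_t$ are orthonormal, and $v_t$ is determined by $y_{<t}$. By Lem. 6, the error is at least $\operatorname{Var}F-\mathbb E|\mathbb E[\nabla F\mid y]|^2$.

For the first part, these two terms equal $1/2$ and $k/n$. Explainability is witnessed by $Z=\sqrt{1-\eta}\,x+\sqrt\eta\,\xi$.

For the second part, let $s=\epsilon^{-1/2}$, $p=\mathbb P[x_1>s]=\Theta(\mathrm e^{-s^2/2}/s)$ and
$$F=(np)^{-1/2}\sum_l\max(x_l-s,0).$$
Then $\mathbb E|\nabla F|^2=1$, and $\operatorname{Var}F=(2+o(1))/s^2$ as $s\to\infty$. The gradient has entropy $R=\Theta(nps^2)$. Moreover, $\mathbb E|\mathbb E[\nabla F\mid y]|^2=(np)^{-1}\sum_l\mathbb E\pi_l^2$, where $\pi_l=\mathbb P[x_l>s\mid y]$.

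Fix $l$. Given $y_{\le t}$, the feature $x_l$ is Gaussian with mean $m_t=\sum_{j\le t}v_{j,l}y_j$ and variance $1-V_t$, where $V_t=\sum_{j\le t}v_{j,l}^2$. Let $t_l$ be the last $t\le k$ with $V_t\le1/8$. This is a stopping time, since $V_{t+1}$ is determined by $y_{\le t}$. Let $\pi_l^*=\mathbb P[x_l>s\mid y_{\le t_l}]$. The Chernoff bound gives
$$(\pi_l^*)^2\le\mathrm e^{-7s^2/8}\exp(2sm_{t_l}-2s^2V_{t_l}),$$
and the last factor has mean one by optional stopping. Separating the cases $t_l=k$ and $t_l<k$, we get
$$\mathbb E\pi_l^2\le\mathbb E(\pi_l^*)^2+\mathbb E[\pi_l^*\mathbf 1_{t_l<k}]\le\mathrm e^{-7s^2/8}+\mathrm e^{-7s^2/16}\sqrt{\mathbb P[t_l<k]}.$$
The values of $V_k$ sum to $k$ over all features, so $\sum_l\mathbb P[t_l<k]\le8k$. If $k\le n\mathrm e^{-s^2/4}$, then Cauchy–Schwarz gives $(np)^{-1}\sum_l\mathbb E\pi_l^2=O(s\mathrm e^{-s^2/16})$, and the error exceeds $\epsilon$. For large $s$, we have $n\mathrm e^{-s^2/4}\ge\mathrm e^{s^2/5}R$. ∎

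## 6 Decomposing Tensors

We now prove the decomposition used in Thm. 1. Throughout, the $z_l$ are independent standard Gaussian vectors, one for each index. They are an auxiliary device, and Thm. 6 itself is a statement of linear algebra.

Call an index *light* if the corresponding operator norm is small. Contracting one index with a random vector can make other indices heavy. The key fact is that it rarely makes two light indices heavy together.

**Lemma 1.** Let $i,j,m$ be distinct indices of $S$, and suppose that $\|S\|_i,\|S\|_j\le\tau$. Let $P_i,P_j$ be the heavy projections of $S[z_m]$ at level $K\tau$. Then
$$\mathbb E\|P_iP_jS[z_m]\|^2\le7\|S\|^2/K.$$

*Proof.* Take a singular value decomposition $S=\sum_ks_kU_k\otimes V_k$ between $\{i,m\}$ and the other indices. Let $S'$ consist of the terms with $s_k\le\tau$, and let $S''$ consist of the rest. Each is obtained from $S$ by a projection on either side of this cut. Hence both have $i$-norm and $j$-norm at most $\tau$. Clearly, $\|S'\|_{\{i,m\}}\le\tau$.

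We claim that $\|S''\|_{\{j,m\}}\le\tau$. View $U_k$ as a matrix with row index $i$, and $V_k$ as a matrix with row index $j$. All sums below are over $s_k>\tau$. The bounds on $\|S''\|_i$ and $\|S''\|_j$ say that
$$\sum s_k^2U_kU_k^\top\preceq\tau^2I,\qquad\sum s_k^2V_kV_k^\top\preceq\tau^2I.$$
Since $s_k\le s_k^2/\tau$, both $\sum s_kU_kU_k^\top$ and $\sum s_kV_kV_k^\top$ have norm at most $\tau$. Now
$$S''_{(\{j,m\})}=\sum s_kU_k^\top\otimes V_k=\sum(\sqrt{s_k}\,I\otimes V_k)(\sqrt{s_k}\,U_k^\top\otimes I).$$
The claim follows from $\|\sum G_kH_k\|_{\rm op}^2\le\|\sum G_kG_k^\top\|_{\rm op}\|\sum H_k^\top H_k\|_{\rm op}$.

By Lem. 4(i), $\mathbb E\|S'[z_m]_{(i)}\|_4^4\le6\tau^2\|S'\|^2$. Every projection $P$ satisfies $\|PM\|^2\le\sqrt{\operatorname{rank}P}\,\|M\|_4^2$, and $\mathbb E\operatorname{rank}P_i\le\|S\|^2/(K\tau)^2$. By Cauchy–Schwarz,
$$\mathbb E\|P_iS'[z_m]\|^2\le\sqrt6\,\|S\|\|S'\|/K.$$
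The same bound holds for $P_j$ and $S''$. Finally, use
$$\|P_iP_jS[z_m]\|^2\le2\|P_iS'[z_m]\|^2+2\|P_jS''[z_m]\|^2$$
and $\|S'\|+\|S''\|\le\sqrt2\|S\|$. ∎

This suggests always contracting the one heavy index, until a light matrix remains. To keep the resulting pieces orthogonal, we use a symmetry. Say that a function of $z$ is *carried by* $S$ if, for every $l$, it is odd in $z_l$ and depends on $z_l$ only through its projection onto the column space of $S_{(l)}$.

> **(O)** If $S$ and $S'$ have orthogonal column spaces at some index, then every square-integrable function carried by $S$ is orthogonal to every such function carried by $S'$.

Indeed, negating $z_l$ on one of the two spaces changes the sign of exactly one of the functions. Note also that contractions, heavy projections and their complements never enlarge column spaces.

**Lemma 2.** Let $S$ have order $d\ge2$, and suppose that $\|S\|_l\le\tau$ for all $l$ except possibly a designated index $m$. For every $K\ge1$, there is a decomposition
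$$S[z]=e+\sum_{i<j}q_{ij},\qquad q_{ij}=\langle z_i,W_{ij}z_j\rangle,$$
with the following properties.

1. $W_{ij}$ does not depend on $z_i,z_j$, and $\|W_{ij}\|_{\rm op}\le d!K^d\tau$.
2. The $q_{ij}$ are pairwise orthogonal, $\sum\|q_{ij}\|_2^2\le\|S\|^2$, and $\|e\|_2\le d^2K^{-1/2}\|S\|$.
3. All these functions are carried by $S$, depend measurably on $S$, and change sign when $S$ does.

*Proof.* For $d=2$, take $W=S$ and $e=0$. For $d\ge3$, let $P_l$ be the heavy projections of $S[z_m]$ at level $K\tau$. With all indices ranging over those other than $m$, write
$$S[z_m]=S^0+\sum_iS^i+E,\qquad S^0=\prod_lQ_l\,S[z_m],\qquad S^i=P_i\prod_{l\ne i}Q_l\,S[z_m].$$
These pieces are orthogonal, and $E$ is the part with at least two heavy indices. The projections commute, so Lem. 1 gives
$$\mathbb E\|E\|^2\le\sum_{i<j}\mathbb E\|P_iP_jS[z_m]\|^2\le4(d-1)^2\|S\|^2/K .$$

In each of the $d$ tensors $S^0,S^i$, all indices but at most one have norm at most $K\tau$. Given $z_m$, apply the induction hypothesis to each of them, designating $i$ for $S^i$ and the first index for $S^0$. Add the resulting decompositions, and include the form defined by $E$ in $e$.

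Property 1 follows from the triangle inequality. Property 3 holds because everything depends on $z_m$ only through $S[z_m]$, and heavy projections are unchanged when a tensor is negated.

Any two of the tensors $S^0,S^i$ have orthogonal column spaces at some index. By (O), functions that come from different tensors are orthogonal. This proves the statements about the $q_{ij}$, and gives
$$\|e\|_2\le\big((d-1)^2+2(d-1)\big)K^{-1/2}\|S\|\le d^2K^{-1/2}\|S\|.\qquad∎$$

We can now decompose an arbitrary tensor.

**Theorem 6 (Decomposition).** For $d\ge1$ and $\theta\in(0,1)$, there is a number $B=(2d/\theta)^{O(d)}$, at least one and nondecreasing in $d$, with the following property. For every tensor $T$ of order $d$ and every $\tau>0$, there are $\rho\in[0,\|T\|]$ and tensors $U$ and $S^{ij}=S^{ji}$, for $i\ne j$, such that:

- **(a)** $\|U\|\le\|T\|$, $\ \|T-U\|\le\rho$, and $\rho^2\le\theta\|T\|^2+\sum_{i<j}\langle T,S^{ij}\rangle$.
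- **(b)** $\|S^{ij}\|\le\rho$, $\ \|S^{ij}\|_{i|j}\le B\tau$, and $\sum_i\|\sum_{j\ne i}S^{ij}\|^2\le2\rho^2$.
- **(c)** If $\|T\|\le1$, then $\Delta^{ij}_{\tau'}(U)\le B\sqrt{\tau'/\tau}$ for all $i\ne j$ and $\tau'>0$.
- **(d)** If $d\ge2$ and $\|T\|_l\le\tau$ for every $l$, then $\rho=\|T\|$.

*Proof.* We expand $T[z]$ recursively. A tensor of order one is left as it is. A tensor $V$ of higher order is split, using its heavy projections at level $\tau$, as
$$V=V^0+\sum_iV^i,\qquad V^0=\prod_lQ_l\,V,\qquad V^i=P_i\prod_{l<i}Q_l\,V.\tag{5}$$
The piece $V^0$ is a *light leaf*, and we apply Lem. 2 to it with $K=d^4/\theta^2$. For every $i$, we continue the recursion with $V^i[z_i]$.

There are at most $d!$ light leaves. Each of the other leaves corresponds to an ordering $\pi$ of the indices, and we denote its function by $c_\pi$.

Functions that come from different leaves are orthogonal. To see this, condition on the vectors contracted before the two branches separate. The construction is odd in the tensor, so the two functions are carried by different pieces of (5). Any two such pieces have orthogonal column spaces at some index, and (O) applies.

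Let $c=\sum_\pi c_\pi$, $r=T[z]-c$ and $\rho=\|r\|_2$. Then $c\perp r$. Adding the decompositions of the light leaves gives $r=e+\sum_{i<j}q_{ij}$, where the $q_{ij}=\langle z_i,W_{ij}z_j\rangle$ are pairwise orthogonal and
$$\|e\|_2\le\theta\rho,\qquad\sum_{i<j}\|q_{ij}\|_2^2\le\rho^2,\qquad\|W_{ij}\|_{\rm op}\le(d!)^2K^d\tau .$$

For a function $f$ of $z$, let $\widehat f=\mathbb E[f\bigotimes_lz_l]$. Then $\|\widehat f\|\le\|f\|_2$ and $\langle\widehat f,S\rangle=\mathbb E[fS[z]]$. Define $U=\widehat c$ and $S^{ij}=\widehat{q_{ij}}$. Part (a) follows from $\rho^2=\mathbb E[T[z]\,r]$. Part (d) holds because in that case $c=0$.

The Euclidean bounds in (b) follow from the orthogonality of the $q_{ij}$. For the remaining bound, let $J$ contain $i$ but not $j$, and let $G,H$ be unit tensors on $J$ and its complement. Integrating over $z_i$ and $z_j$,
$$\langle S^{ij},G\otimes H\rangle=\mathbb E\big\langle G[z_{J\setminus i}],\,W_{ij}H[z_{J^c\setminus j}]\big\rangle\le\sup\|W_{ij}\|_{\rm op}.$$

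For (c), let $\|S\|\le1$ and $\|S\|_{i|j}\le\tau'$. Write $S[z]=\langle z_i,Mz_j\rangle$, and take $W$ from Lem. 4(ii) with $\omega=\sqrt{\tau\tau'}$. The contribution of $M-W$ to $\mathbb E[cS[z]]$ is at most $6^{d/2}\tau'/\omega$.

Fix $\pi$, and suppose by symmetry that $i$ precedes $j$ in it. Then $c_\pi$ depends on $z_i$ only through $Pz_i$, where the heavy projection $P$ depends on neither $z_i$ nor $z_j$, and $\mathbb E\operatorname{rank}P\le\tau^{-2}$. Therefore
$$\mathbb E[c_\pi\langle z_i,Wz_j\rangle]=\mathbb E[c_\pi\langle Pz_i,Wz_j\rangle]\le\big(\mathbb E|W^\top Pz_i|^2\big)^{1/2}\le\omega/\tau .$$
Summing over $\pi$ gives $\langle U,S\rangle\le(d!+6^{d/2})\sqrt{\tau'/\tau}$. ∎

It remains to evaluate a tensor whose norms $\Delta^{ij}_\tau$ are small. These norms behave well under contraction with any random vector whose second moments are bounded. This is what allows non-Gaussian inputs.

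**Lemma 3.** Let $\theta,\tau\in(0,1)$, let $T$ have order $d\ge1$, and let the $X_i$ be independent and $L$-regular. Put
$$\Phi(T)=\theta\|T\|^2+\|T\|\sum_{i<j}\Delta_\tau^{ij}(T).$$
There is a randomized tree of depth $(2d/\theta)^{O(d)}L^2\tau^{-2}$, with tests of the form $\langle v,X_i\rangle\ge b$, that evaluates $T[X]$ with $L^2$ error at most $(4d)^d\sqrt{\Phi(T)}$.

*Proof.* We first record two properties of $\Phi$. A projection on one index does not increase it, since such a projection preserves the constraints in the definition of $\Delta_\tau^{ij}$. In addition, if $y$ is a random vector at index $m$ with $\mathbb Eyy^\top\preceq2I$, then
$$\mathbb E\,\Phi(T[y])\le2\Phi(T).\tag{6}$$
By Cauchy–Schwarz, it suffices to show that $\mathbb E\Delta^{ij}_\tau(T[y])^2\le2\Delta_\tau^{ij}(T)^2$ for $i,j\ne m$. By duality, the unit ball of $\Delta^{ij}_\tau$ is the convex hull of the Euclidean unit ball and the tensors $\tau^{-1}G\otimes H$, where $G,H$ are unit tensors on the two sides of a cut separating $i$ from $j$. For the first kind, $\Delta^{ij}_\tau(T[y])\le\|T[y]\|$. For the second, with $m$ on the side of $G$, we have $\Delta^{ij}_\tau(T[y])\le\|G[y]\|$. Both bounds have second moment at most $2$, and convexity gives (6).

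We now argue by induction on $d$. Tensors of order zero, and zero tensors, need no tests. Split $T$ as in (5), at level $\tau\|T\|/B$, where $B$ is from Thm. 6. Each $P_i$ has rank at most $k=B^2/\tau^2$. If $d=1$, then $T^0=0$. Otherwise, parts (a), (b) and (d) of Thm. 6, applied to $T^0$ at this level, give
$$\|T^0\|^2\le\theta\|T\|^2+\|T\|\sum_{i<j}\Delta_\tau^{ij}(T^0)\le\Phi(T).$$
We discard $T^0$.

Next we measure $P_iX_i$. Let $(v_s)$ be an orthonormal basis of the range of $P_i$, and put $m_s=\lfloor\langle v_s,X_i\rangle/\sqrt\theta+\nu_s\rfloor$, where the $\nu_s$ are independent and uniform on $[0,1]$. Given $X_i$, the errors $\sqrt\theta m_s-\langle v_s,X_i\rangle$ are independent, with mean zero and variance at most $\theta/4$.

Scanning outward from zero finds $m_s$ in at most $|m_s|+2$ tests, so the expected total is at most $4k/\sqrt\theta$. If all the $m_s$ are found within $32L^2k\theta^{-5/2}$ tests, let $y_i=\sqrt\theta\sum_sm_sv_s$. Otherwise stop and let $y_i=0$, which happens with probability at most $\theta^2/(8L^2)$. By the fourth moment bound in Lem. 4(i) and Cauchy–Schwarz,
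$$\mathbb E(y_i-P_iX_i)(y_i-P_iX_i)^\top\preceq\theta I,\qquad\mathbb Ey_iy_i^\top\preceq2I.$$

Replacing $X_i$ by $y_i$ in $T^i[X]$ therefore causes an $L^2$ error of at most $\sqrt\theta\|T\|$. The other blocks are independent of $y_i$, so we can evaluate $T^i[y_i]$ on them by induction. Do this for every $i$ and add the outputs.

By (6), the error is at most $r_d\sqrt{\Phi(T)}$, where $r_0=0$ and $r_d=1+d(1+\sqrt2\,r_{d-1})\le(4d)^d$. At most $3\,d!$ vectors are measured in total, which gives the depth bound. ∎

## 7 Discussion

Thm. 1 does not say that the saliency maps of complex models are wrong. It says that they cannot be recovered from a compact internal state. If a model is far from every shallow tree, then its saliency map must carry much more information about the input than a narrow layer does.

Some assumption on the distribution is needed, since a model that is constant on each of many separated clusters has zero gradient on the data. We assume independent features. We do not know whether the linear bound extends to all strongly log-concave distributions, and we prove the converse only for Gaussian inputs.

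Errors are measured relative to $\mathbb E|g|^2$, so the theorem is informative when the variance of the score is not negligible on that scale. The constant $C(\epsilon)$ is too large for direct numerical use. Thm. 5 shows that exponential growth is unavoidable, but the correct exponent remains open.

## 8 Related Work

The notions of explainable representation and valid explanation are due to Wolf, Galanti, and Hazan (2019). We use their definitions and none of their theorems. Approximating networks by trees goes back at least to Craven and Shavlik (1995). Bressan et al. (2024) classify the possible rates of such approximations over all distributions.

On the Boolean cube, short certificates yield approximating decision trees of quadratic depth (Smyth 2002), a fact that Blanc, Lange, and Tan (2021) apply to explanations. A certificate mentions few features. Our explanations may involve all the features, and only their information content is bounded. For Boolean-valued functions of bounded total influence, Friedgut (1998) obtains a junta without any further hypothesis. This fails for real-valued scores.

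The closest hypothesis to ours is the low-complexity gradient condition of Chatterjee and Dembo (2016), developed by Eldan (2018) and Austin (2019). Those works describe the Gibbs measure $\mathrm e^F$ and its partition function, whereas Thm. 1 describes $F$ itself on typical inputs. De, Nadimpalli, O'Donnell, and Servedio (2024) sparsify suprema of Gaussian processes, with a size bound that is doubly exponential in the ratio of the Gaussian width to the error. Active subspace bounds (Constantine, Dow, and Wang 2014) treat gradients that lie near a fixed linear subspace. The score $y^\top Xy$ lies outside that case, and is related to the forms with vanishing Hessian of Gordan and Noether (1876).

Several ideas in the proof come from elsewhere. The splitting in Lem. 1 is an operator norm relative of the weak monotonicity of quantum entropy (Lieb and Ruskai 1973; see also Lin, Kim, and Hsieh 2023). The search for a pair of indices whose separating cuts are all light was suggested by pendant pairs of symmetric submodular functions (Queyranne 1998). Lem. 4(i) is a fourth moment noncommutative Khintchine inequality, and its iteration follows Haagerup and Pisier (1993). Lem. 4(iii) is a standard information bound, as in Russo and Zou (2016). Splitting into blocks is a standard decoupling device, and the averaging in Thm. 4 is Maurey's argument.

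## 9 Conclusions

Requiring that a small internal state determine the saliency map is a strong restriction on the model. For independent features, it forces the model to be close to a decision tree whose depth is proportional to the information in that state. For Gaussian inputs, the implication can be reversed after smoothing. In this setting, models with explainable bottlenecks and models with shallow transparent approximations form the same class.

## Appendix: Useful Lemmas

**Lemma 4 (Regular Vectors).** Let $X$ be $L$-regular.

- **(i)** If $X$ is contracted with index $m$ of $S$, and $m\notin J$, then
$$\mathbb E\|S[X]_{(J)}\|_4^4\le L^2\big(\|S_{(J)}\|_4^4+\|S_{(J\cup m)}\|_4^4\big).$$
In particular, $\mathbb E\langle v,X\rangle^4\le2L^2|v|^4$.
- **(ii)** Let $S$ have order $d$ and $\|S\|\le1$. Let $M$ be the matrix obtained by contracting all indices except $i,j$ with independent $L$-regular vectors. For every $\omega>0$, there is a function $W$ of $M$ with $\|W\|_{\rm op}\le\omega$ and $\mathbb E\|M-W\|^2\le(2L^2)^d\|S\|_{i|j}^2/\omega^2$.
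- **(iii)** Every square-integrable random vector $b$ satisfies $\mathbb E\langle b,X\rangle\le L\sqrt{2I(b;X)\,\mathbb E|b|^2}$.

*Proof.* (i) Write $S[X]_{(J)}=\sum_sY_s$, with one independent centered matrix for each subvector of $X$. Put $G_s=\mathbb EY_sY_s^\top$ and $H_s=\mathbb EY_s^\top Y_s$. Then $\operatorname{tr}(\sum G_s)^2=\|S_{(J)}\|_4^4$ and $\operatorname{tr}(\sum H_s)^2=\|S_{(J\cup m)}\|_4^4$. The fourth moment equals
$$\sum_s\mathbb E\operatorname{tr}(Y_sY_s^\top)^2+\sum_{s\ne t}\Big(\operatorname{tr}G_sG_t+\operatorname{tr}H_sH_t+\mathbb E\operatorname{tr}(Y_sY_t^\top)^2\Big).$$
We have $\mathbb E\operatorname{tr}(Y_sY_t^\top)^2\le\mathbb E\|Y_sY_t^\top\|^2=\operatorname{tr}H_sH_t$. For a bounded subvector, Cauchy–Schwarz gives $Y_sY_s^\top\preceq L^2G_s$, so its diagonal term is at most $L^2\operatorname{tr}G_s^2$. For a Gaussian scalar, that term is $3\operatorname{tr}G_s^2$. The total is at most $L^2\operatorname{tr}(\sum G_s)^2+2\operatorname{tr}(\sum H_s)^2$.

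(ii) Iterating (i) bounds $\mathbb E\|M\|_4^4$ by $L^{2(d-2)}\sum_J\|S_{(J)}\|_4^4$, summed over the $2^{d-2}$ sets $J$ that contain $i$ but not $j$. Each term is at most $\|S\|_{i|j}^2$. Let $W$ keep the singular values of $M$ that are at most $\omega$. Then $\|M-W\|^2\le\|M\|_4^4/\omega^2$.

(iii) Hoeffding's lemma gives $\mathbb E\mathrm e^{\langle v,X\rangle}\le\mathrm e^{L^2|v|^2/2}$. Apply the variational formula for relative entropy to the law of $X$ given $b$, and average. This gives $\lambda\mathbb E\langle b,X\rangle\le I(b;X)+\lambda^2L^2\mathbb E|b|^2/2$ for every $\lambda>0$. Optimize over $\lambda$. ∎

**Lemma 5 (Blocks).** Let $D\ge2$ and $N=D^2$. In each input model, there are independent blocks $u_1,\dots,u_N$ that determine $x$, $L$-regular vectors $X_i(u_i)$, and matrices $\Psi_i(u_i)$ with $\|\Psi_i\|_{\rm op}\le L$, such that (1) and (2) hold.

In the Gaussian model, $L=\sqrt3$, and the vectors $X_i-x/\sqrt N$ are jointly independent of $x$. In the categorical and continuous models, $L=2/\sqrt\alpha$ and $L=\mathrm e^{O(D)}$ respectively, and each coordinate of $X_i$ is a function of one feature.

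*Proof.* Place $d$ items independently and uniformly into $N$ blocks. Call the placement *bad* if $d>D$ or if two items share a block. This has probability at most $d/D$.

*Gaussian model.* Write $x=N^{-1/2}\sum_iu_i$ with independent standard Gaussians $u_i$. Take $X_i=u_i$ and $\Psi_i=N^{-1/2}I$. Then (1) follows from integration by parts and Cauchy–Schwarz.

For $|A|=d$, the tensor $\mathbb E[\bigotimes_{i\in A}u_i\mid x]$ is $N^{-d/2}$ times the Hermite tensor of degree $d$. Hence
$$\sum_{|A|=d}\|T_A\|^2=\|F^{(d)}\|_2^2\prod_{l<d}(1-l/N).$$
The product is the probability that no two of $d$ items share a block. The left side of (2) is thus at most $\sum_d(d/D)\|F^{(d)}\|_2^2\le1/D$.

*Categorical model.* Let $\phi_l(x_l)$ list an orthonormal basis of the centered functions of $x_l$. Then $|\phi_l|^2\le1/\alpha$, and in this basis $g_l=\mathbb E[F\phi_l\mid x_{-l}]$. Partition the features into $N$ blocks $u_i$. Let $X_i$ list the $\phi_l$ of block $i$, and let $\Psi_i$ be the inclusion of these coordinates. Then (1) is immediate.

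The Efron–Stein decomposition $F=\sum_{I\subset[n]}F_I$ satisfies $\sum_I|I|\,\|F_I\|_2^2=\mathbb E|g|^2\le1$. If the placement of $I$ is not bad, then $F_I$ is a multilinear form in at most $D$ of the $X_i$. For a random partition, the expected squared norm of the remaining components is at most $1/D$. Fix a partition that achieves this bound.

*Continuous model.* Regard $F$ as a function of $z$, with partial derivatives $t_l'(z_l)g_l$. Cut the line into two tails beyond $\pm O(\sqrt D)$ and intervals of length $\Theta(D^{-1/2})$, so that the standard Gaussian conditioned on any cell has variance at most $1/(12D)$. Every cell has mass at least $\alpha=\mathrm e^{-O(D)}$.

A log-concave law on the line has Poincaré constant at most $12$ times its variance (Bobkov 1999). By tensorization, replacing $F$ by its conditional expectation given the cells of all the $z_l$ costs at most $1/D$ in mean square. This replacement does not increase $\sum_I|I|\,\|F_I\|_2^2$, which is at most one by the Gaussian Poincaré inequality. Define $\phi$, the partition and the $X_i$ from the cells, as in the categorical model, and let $u_i$ consist of the $z_l$ in block $i$. This gives (2).

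Let $p$ be the standard Gaussian density, and put $\psi(s)=p(s)^{-1}\int_s^\infty\phi\,p$. Since $\phi$ is centered, the bound on Mills' ratio gives $|\psi|\le2/\sqrt\alpha$. Integration by parts gives $\mathbb E[f\phi]=\mathbb E[f'\psi]$. Taking $f'=\langle v,\psi\rangle$ and using the Poincaré inequality shows that $\mathbb E\langle v,\psi\rangle^2\le|v|^2$.

Define $(\Psi_iw)_l=t_l'(z_l)\langle\psi(z_l),w_l\rangle$ for $l$ in block $i$, and zero otherwise. The identity in (1) is the integration by parts above. The inequality holds because different $\Psi_i$ have disjoint output coordinates and $\mathbb E\Psi_i^\top\Psi_i\preceq I$. ∎

**Lemma 6 (Adaptive Measurements).** Let $x$ be standard Gaussian and $y_t=\langle v_t,x\rangle$ for $t\le k$, where the $v_t$ are orthonormal and $v_t$ is determined by $y_{<t}$. Then
$$\operatorname{Var}\mathbb E[F\mid y]\le\mathbb E\big|\mathbb E[\nabla F\mid y]\big|^2 .$$

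*Proof.* Given $y_{<t}$, the variable $y_t$ is standard Gaussian, and the function $y_t\mapsto\mathbb E[F\mid y_{\le t}]$ has derivative $\langle v_t,\mathbb E[\nabla F\mid y_{\le t}]\rangle$. By the Poincaré and Jensen inequalities, the $t$-th martingale increment has second moment at most $\mathbb E\langle v_t,\mathbb E[\nabla F\mid y]\rangle^2$. Sum over $t$ and use the orthonormality of the $v_t$. ∎
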